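\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{dfn}{Definition}
\DeclareMathOperator{\spn}{span}

\title{Identifiability of Undirected Dynamical Networks: an Invariant Subspace Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear networks on a known graph, with a symmetric state matrix and positive edge weights. Van Waarde, Tesi and Camlibel showed that the transfer matrix of such a network determines the principal submatrix of the state matrix on all nodes that zero forcing reaches from the nodes that are both excited and measured. We give a short proof of this theorem in full generality. The proof attaches one invariant subspace to two networks with the same transfer matrix, after which each force amounts to one subtraction and one comparison of lengths. It needs no recursions for Markov parameters, no eigenvectors and no realization theory. We also derive the known extension to identical higher-order nodes, under the original condition on the node dynamics.
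\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} many physical networks, such as electrical circuits and arrays of coupled spins, one knows which components interact but not how strongly. Usually only a few components can be excited and measured. This raises the question of which interaction strengths are determined by experiments on those few components.

Van Waarde, Tesi and Camlibel \cite{vWTC} gave a sufficient condition in terms of a coloring process called \emph{zero forcing}. Suppose that the state matrix is symmetric with positive edge weights, and let $W$ be the set of nodes that are both excited and measured. Their main theorem says that the principal submatrix on $D(W)$, the set of nodes that $W$ can color, is identifiable. Their proof enlarges the table of Markov parameters by one node per force. It computes one edge weight, and then uses one recursion for the new off-diagonal entries and another for the new diagonal entries. Burgarth \cite{Burgarth} used similar recursions for Markov chains.

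The arguments closest to ours come from quantum system identification, where zero forcing is known as \emph{infection}. Burgarth and Maruyama \cite{BM} propagate the entries of the eigenvectors along the forces, and obtain each new weight by normalization. To start this process, they extract eigenvector entries from the data. For that they use a simple spectrum (produced, if necessary, by a perturbation) and the fact that no eigenvector vanishes on $W$. Burgarth and Yuasa \cite{BY}, for bilinear systems, and Gu\c{t}\u{a} and Yamamoto \cite{GY}, for passive linear systems, take another route. They use controllability to obtain a similarity between two indistinguishable models, prove that it is unitary, and then determine it along the forces. The infection theorems in these three papers assume that $W$ colors the \emph{whole} graph. Without this assumption, two indistinguishable networks need not be similar at all (Example~\ref{ex}).

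Our contribution is a proof of the full theorem of \cite{vWTC} that dispenses both with the recursions and with the spectral or realization-theoretic preparation. We work in the reachable subspace of two indistinguishable networks driven by a common input. The one property of this subspace that needs a computation follows from $(X^k)^\top X^l=X^{k+l}$ for symmetric $X$. The normalization step is borrowed from \cite{BM}, and the idea of following basis vectors along the forces from \cite{BY}, \cite{GY}. What we add is that these steps can be performed directly in the subspace, without ever constructing a map between the two state spaces.

The paper has the following outline. Section~\ref{secprelim} fixes the definitions, and Section~\ref{secproblem} formulates what has to be shown. The proof is in Section~\ref{secmain}. Section~\ref{sechigher} deals with higher-order nodes, and Section~\ref{secconcl} concludes.

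\section{Preliminaries}
\label{secprelim}
We write $e_1,\dots,e_n$ for the standard basis of $\mathbb{R}^n$, $A^\top$ for the transpose of $A$, and $\otimes$ for the Kronecker product. Exponents of matrices denoted by $k$ and $l$ are non-negative integers.

\subsection{Graph theory}
Throughout, $G=(V,E)$ is a simple undirected graph on $V=\{1,\dots,n\}$. The class $\mathcal{Q}_p(G)$ consists of the real symmetric $n\times n$ matrices $X$ such that, for $i\neq j$,
\begin{equation*}
X_{ij}>0 \text{ if } (i,j)\in E, \qquad X_{ij}=0 \text{ if } (i,j)\notin E.
\end{equation*}
There is no restriction on the diagonal. If $G_S$ is the subgraph induced by $V_S\subseteq V$, then $X_S$ denotes the principal submatrix $(X_{ij})_{i,j\in V_S}$.

\subsection{Zero forcing sets}
Let each node be black or white. If $v$ is the only white neighbour of a black node $u$, then $v$ may be colored black. This step is called a \emph{force} and is written $u\to v$. Starting with black set $W$ and performing forces as long as possible, one ends with the \emph{derived set} $D(W)$. If $D(W)=V$, then $W$ is a \emph{zero forcing set}.

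\subsection{Dynamical networks}
Fix sets $V_I,V_O\subseteq V$ of \emph{input nodes} and \emph{output nodes}. Let $M$ have the columns $e_i$, $i\in V_I$, and let $N$ have the rows $e_i^\top$, $i\in V_O$. Each $X\in\mathcal{Q}_p(G)$ defines a network
\begin{equation*}
\dot{x}(t)=Xx(t)+Mf(t),\qquad y(t)=Nx(t),
\end{equation*}
with input $f$, output $y$ and transfer matrix
\begin{equation*}
T_X(s):=N(sI-X)^{-1}M.
\end{equation*}

\subsection{Network identifiability}
We use the notion of identifiability from \cite{vWTC}.

\begin{dfn}
\label{defid}
For an induced subgraph $G_S$ of $G$, the triple $(G_S;V_I;V_O)$ is \emph{identifiable} if any two matrices $X,\bar{X}\in\mathcal{Q}_p(G)$ with $T_X=T_{\bar{X}}$ satisfy $X_S=\bar{X}_S$.
\end{dfn}

\begin{observation}
\label{obs}
For large $|s|$ we have $T_X(s)=\sum_{k\geq 0}NX^kM\,s^{-k-1}$. Hence two transfer matrices are equal exactly when their \emph{Markov parameters} $NX^kM$ are equal. In particular, if $W:=V_I\cap V_O$, then $T_X=T_{\bar{X}}$ implies
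\begin{equation}
\label{data}
(X^k)_{ij}=(\bar{X}^k)_{ij}\quad\text{for all } i,j\in W \text{ and } k\geq 0.
\end{equation}
\end{observation}

\section{Problem statement}
\label{secproblem}
By Observation~\ref{obs}, the theorem of \cite{vWTC} comes down to the following problem about two matrices.

\begin{problem}
Let $W\subseteq V$, and let $X,\bar{X}\in\mathcal{Q}_p(G)$ satisfy \eqref{data}. Show that $X_{ij}=\bar{X}_{ij}$ for all $i,j\in D(W)$.
\end{problem}

Here $D(W)$ may be a proper subset of $V$, the networks may be uncontrollable, and eigenvalues may be repeated.

\section{Main results}
\label{secmain}
We begin with a lemma, from which the two main theorems of \cite{vWTC} (Theorems~\ref{thmderived} and~\ref{thmzfs} below) will follow. Given $X$, $\bar{X}$ and $W$, define the subspace
\begin{equation*}
\mathcal{L}:=\spn\{(X^ke_i,\bar{X}^ke_i)\mid i\in W,\ k\geq 0\}
\end{equation*}
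of $\mathbb{R}^n\times\mathbb{R}^n$.

\begin{lemma}
\label{lem}
Let $X$ and $\bar{X}$ be symmetric and satisfy \eqref{data}. If $(a,\bar{a})$ and $(b,\bar{b})$ belong to $\mathcal{L}$, then
\begin{equation*}
\textup{(i)}\ \ (Xa,\bar{X}\bar{a})\in\mathcal{L},\qquad
\textup{(ii)}\ \ a^\top b=\bar{a}^\top\bar{b}.
\end{equation*}
\end{lemma}

\begin{proof}
By linearity in each pair, it suffices to consider the spanning pairs. For these, (i) is immediate, and (ii) holds because $(X^ke_i)^\top X^le_j=(X^{k+l})_{ij}$, which by \eqref{data} is unchanged when $X$ is replaced by $\bar{X}$.
\end{proof}

\begin{theorem}
\label{thmderived}
Let $V_I,V_O\subseteq V$ and $W:=V_I\cap V_O$. For every induced subgraph $G_S$ of $G$ with $V_S\subseteq D(W)$, the triple $(G_S;V_I;V_O)$ is identifiable.
\end{theorem}

\begin{proof}
Let $X,\bar{X}\in\mathcal{Q}_p(G)$ have the same transfer matrix, so that \eqref{data} holds. Call a node $i$ \emph{matched} if $(e_i,e_i)\in\mathcal{L}$. If $i$ and $j$ are matched, then $(Xe_j,\bar{X}e_j)\in\mathcal{L}$ by (i), and pairing this with $(e_i,e_i)$ in (ii) gives
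\begin{equation}
\label{agree}
X_{ij}=\bar{X}_{ij}.
\end{equation}
It therefore suffices to show that, throughout the coloring, all black nodes are matched.

The nodes of $W$ are matched by the definition of $\mathcal{L}$. Suppose that all nodes of the current black set $Z$ are matched and that $u\to v$. The $u$-th columns of $X$ and $\bar{X}$ vanish outside $Z\cup\{v\}$, and they agree on $Z$ by \eqref{agree}. Hence $\mathcal{L}$ contains
\begin{equation}
\label{step}
(Xe_u,\bar{X}e_u)-\sum_{i\in Z}X_{iu}(e_i,e_i)=(X_{vu}e_v,\bar{X}_{vu}e_v).
\end{equation}
By (ii), the two components of this pair have the same length. Both weights are positive, so $X_{vu}=\bar{X}_{vu}$. Dividing \eqref{step} by this number shows that $v$ is matched.
\end{proof}

The choice $G_S=G$ gives the result for the entire state matrix.

\begin{theorem}
\label{thmzfs}
The triple $(G;V_I;V_O)$ is identifiable whenever $V_I\cap V_O$ is a zero forcing set in $G$.
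\end{theorem}

The proof is now complete. The rest of this section compares it with earlier arguments and records a by-product.

\begin{remark}
The induction in \cite{vWTC} carries the numbers $(X^k)_{ij}$ for all pairs of black nodes and all $k$. At a force $u\to v$ it recovers, in turn, $X_{uv}$ from $(X^2)_{uu}$, the entries $(X^k)_{vj}$ from $(X^{k+1})_{uj}$, and the entries $(X^k)_{vv}$ from a double sum for $(X^{k+2})_{uu}$ whose terms are treated by cases. The induction above carries one statement per node, and its step is the single identity \eqref{step}. Powers of $X$ do not occur in it, since they are all absorbed in the definition of $\mathcal{L}$.
\end{remark}

\begin{remark}
Relating two systems by an invariant subspace of the product of their state spaces is familiar from bisimulation theory \cite{vdS}. It is also classical that families of vectors with equal Gram matrices are related by an isometry. Accordingly, $\mathcal{L}$ is the graph of an isometry between the subspaces reachable from $W$ in the two networks, and it plays the role of the unitary matrix in \cite{BY}, \cite{GY}. The route through that matrix requires controllability, the state-space isomorphism theorem and a proof of unitarity before the induction can start. Our proof needs none of the three, and does not even use that $\mathcal{L}$ is the graph of a map. The reason is that \eqref{step} shows at once that $e_v$ is reachable in both networks and that it is reached in the same way.
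\end{remark}

\begin{remark}
The proof also shows how many Markov parameters suffice. Color in \emph{rounds}, where each round blackens all nodes that can be forced at its start. If \eqref{data} holds only for $k\leq 2\tau+1$, then $X$ and $\bar{X}$ still agree on the nodes that are black after $\tau$ rounds.

To see this, let $\mathcal{L}_t$ be defined as $\mathcal{L}$, but with $k\leq t$. The map in (i) sends $\mathcal{L}_t$ into $\mathcal{L}_{t+1}$, and (ii) holds between $\mathcal{L}_t$ and $\mathcal{L}_{t'}$ if $t+t'\leq 2\tau+1$. Suppose that $(e_i,e_i)\in\mathcal{L}_t$ for all nodes that are black after $t\leq\tau$ rounds, as is true for $t=0$. Then \eqref{agree} holds for these nodes, since $t+(t+1)\leq 2\tau+1$. If $t<\tau$, the pair \eqref{step} lies in $\mathcal{L}_{t+1}$ and $2(t+1)\leq 2\tau$, so the induction continues.

In general the bound cannot be lowered. On the path $1,\dots,n$ with $V_I=V_O=\{1\}$, all nodes are black after $\tau=n-1$ rounds. A closed walk from node $1$ that uses the diagonal entry $X_{nn}$ has length at least $2\tau+1$, so $(X^k)_{11}$ does not depend on $X_{nn}$ for $k\leq 2\tau$.
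\end{remark}

\begin{example}
\label{ex}
In the setting of Theorem~\ref{thmderived}, there may be no similarity between $X$ and $\bar{X}$. Let $G$ be the star with center $2$ and leaves $1,3,4,5$, and let $V_I=V_O=\{1\}$. Then $D(W)=\{1,2\}$. Take for $X$ and $\bar{X}$ the matrices
\begin{equation*}
\begin{bmatrix}
0&1&0&0&0\\ 1&0&3&4&5\\ 0&3&0&0&0\\ 0&4&0&0&0\\ 0&5&0&0&1
\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}
0&1&0&0&0\\ 1&0&5&3&4\\ 0&5&0&0&0\\ 0&3&0&1&0\\ 0&4&0&0&1
\end{bmatrix}.
\end{equation*}
Eliminating nodes $3,4,5$ and then node $2$ shows that both transfer functions equal $(s-1/g(s))^{-1}$, where
\begin{equation*}
g(s)=s-\frac{25}{s}-\frac{25}{s-1}.
\end{equation*}
The matrices agree on $\{1,2\}$, as Theorem~\ref{thmderived} requires. Their traces differ, so they are not similar, and the data do not determine the spectrum.
\end{example}

\section{Identifiability for higher-order nodes}
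\label{sechigher}
For completeness, we derive the remaining theorem of \cite{vWTC}. Suppose that all nodes have the same known dynamics $(A,B,C)$ and interact through a known matrix $F$ of the same size as $A$. (In \cite{vWTC}, $F$ is written as a product $EK$.) The state, input and output matrices of the network are then
\begin{equation}
\label{higher}
\begin{gathered}
X_e:=I\otimes A+X\otimes F,\\
M_e:=M\otimes B,\qquad N_e:=N\otimes C,
\end{gathered}
\end{equation}
with $X\in\mathcal{Q}_p(G)$. Identifiability \emph{with respect to \eqref{higher}} is defined as in Definition~\ref{defid}, with $N_e(sI-X_e)^{-1}M_e$ in place of $T_X(s)$. The reduction below is the triangular elimination of \cite{vWTC}, expressed as a change of polynomial basis.

\begin{theorem}
Assume that $CF^kB\neq 0$ for all $k\geq 1$. For every induced subgraph $G_S$ of $G$ with $V_S\subseteq D(V_I\cap V_O)$, the triple $(G_S;V_I;V_O)$ is identifiable with respect to \eqref{higher}.
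\end{theorem}

\begin{proof}
For each $k\geq 1$, choose real vectors $\xi_k$ and $\eta_k$ with $\xi_k^\top CF^kB\eta_k\neq 0$. The polynomial
\begin{equation*}
p_k(\lambda):=\xi_k^\top C(A+\lambda F)^kB\eta_k
\end{equation*}
has degree exactly $k$ and does not depend on $X$. If $(A+\lambda F)^k=\sum_j\lambda^jR_{kj}$, then $X_e^k=\sum_jX^j\otimes R_{kj}$, and therefore
\begin{equation*}
(I\otimes\xi_k^\top)N_eX_e^kM_e(I\otimes\eta_k)=Np_k(X)M.
\end{equation*}
Thus, if $X$ and $\bar{X}$ give the same transfer matrix in \eqref{higher}, then $Np_k(X)M=Np_k(\bar{X})M$ for all $k\geq 1$. The polynomials $1,p_1,p_2,\dots$ span all real polynomials, so $NX^kM=N\bar{X}^kM$ for all $k\geq 0$. Hence $T_X=T_{\bar{X}}$, and Theorem~\ref{thmderived} gives $X_S=\bar{X}_S$.
\end{proof}

\section{Conclusions}
\label{secconcl}
We have given a short and self-contained proof of the zero forcing condition of \cite{vWTC} for identifiability of networks with a symmetric state matrix and positive edge weights. Two networks with the same transfer matrix determine an invariant subspace on which their inner products agree, and each force places one more pair $(e_v,e_v)$ in that subspace. The argument is the same whether the coloring covers the whole graph or only part of it. As noted in \cite{vWTC}, the condition is sufficient but not necessary, and we have not attempted to characterize all identifiable triples.

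\end{document}
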